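\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\V}{\mathbb V}
\newcommand{\F}{\mathscr F}
\newcommand{\zm}{z_{\rm max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\comm}[1]{\par\smallskip\noindent{\it #1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf On the Image of a Multidimensional Quadratic Map\\[3pt]
Beyond the First Flat Edge}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Dymarsky showed that the image of a definite quadratic map $f$, with at least as many real variables as components, is convex below the height $\zm$ of its lowest flat edge. We continue this convex part past the flat edges. The image contains an explicit closed convex set which agrees with it below $\zm$ and always reaches the height $4\zm$. For almost every map with a flat edge, this set is a maximal convex subset of the image up to some height above $\zm$. We deduce that an average of values $f(x_j)$ is again a value of $f$ whenever the norm of the mean of the $x_j$ and their root mean square norm add up to at most $2\sqrt{\zm}$. For all other averages we bound the distance to the image. The threshold and the bound are sharp. We also give a version without definiteness, an application to the joint numerical range, and two examples.
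\end{abstract}

\tableofcontents

\section{Introduction and Main Results}

Let $\V=\R^n$ or $\C^n$, and let $f:\V\to\R^m$ be the quadratic map
\begin{equation}
f_i(x)=\ip{x}{A_ix}-2\ip{v_i}{x}+f_i^0,\qquad \ip{x}{x'}:={\rm Re}\,x^*x',
\end{equation}
where the $A_i$ are symmetric (hermitian). We write $N$ for the real dimension of $\V$. Dimensions and multiplicities are counted over $\R$ unless stated otherwise. We translate the image so that $f^0=0$.

The image $\F(f)=f(\V)$ is the set of right-hand sides for which the system $f(x)=y$ can be solved. It is usually not convex, and one would like to find large convex sets inside it. The map is called \emph{definite} if $c_+\cdot A\succ0$ for some $c_+\in\R^m$. The whole image of a definite map is convex when $N\ge m=2$ \cite{Polyak98}, and for homogeneous maps under conditions on dimensions and eigenvalue multiplicities \cite{GJK,Sheriff}. Convex sets around a regular point are constructed in \cite{Polyak01,Ball,DNT}, and a solvability test of a different kind is given in \cite{BR}.

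Our starting point is the main result of Dymarsky \cite{Dym}. Given $c_+$, move the origin to the minimum of $c_+\cdot f$ and use the scalar product defined by $c_+\cdot A$. After an affine change of coordinates in $\R^m$ we have $c_+=e_m$. We call $f$ \emph{normalized} if
\begin{equation}\label{norm}
f(0)=0,\qquad f_m(x)=|x|^2,\qquad N\ge m\ge2,
\end{equation}
and we call $y_m$ the \emph{height} of $y$. Whenever $c\cdot v$ lies in the range of $c\cdot A$, put
\begin{equation}
x_c=(c\cdot A)^{-1}c\cdot v,\qquad \gamma(c)=c\cdot f(x_c)=-\ip{c\cdot v}{x_c}.
\end{equation}
Here and below the inverse of a singular matrix is the pseudo-inverse. Then
\begin{equation}\label{square}
c\cdot f(x)-\gamma(c)=\ip{x-x_c}{(c\cdot A)(x-x_c)}.
\end{equation}
Let $C_-$ be the set of unit vectors $c$ such that $c\cdot A$ is positive semi-definite and singular, with $c\cdot v$ in its range. For $c\in C_-$ the hyperplane $c\cdot y=\gamma(c)$ supports $\F(f)$ along the \emph{flat edge} $f(x_c+\ker c\cdot A)$. The lowest height attained on a flat edge is
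\begin{equation}
\zm=\min_{c\in C_-}|x_c|^2\qquad(\zm=\infty\ \text{ if }\ C_-=\emptyset).
\end{equation}
Propositions 2 and 2$'$ of \cite{Dym} state that the cap $\F(f)\cap\{y_m\le\zm\}$ is convex. This was applied to power networks in \cite{DT} and turned into an algorithm for finding convex subsets of the image in \cite{DGVP}. To our knowledge it has remained the best general result of its type. It gives no information above $\zm$, and for a generic map the cutting hyperplane cannot be raised.

We go higher by cutting off each flat edge separately. The convex hull of $\F(f)$ is bounded by the inequalities $c\cdot y\ge\gamma(c)$ in which $x_c$ is a minimum of $c\cdot f$. We add the inequalities in which $x_c$ is a saddle of small index where gradient descent from the origin gets stuck. For a self-adjoint $M$ let $E_+(M)$ be the sum of the eigenspaces with positive eigenvalues, and let $\ind M$ be the number of negative eigenvalues. Define
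\begin{equation}
S_\nu=\{c\in\R^m\setminus\{0\}:\ c\cdot v\in E_+(c\cdot A),\ \ \ind(c\cdot A)\le\nu\}.
\end{equation}
The first result needs neither definiteness nor a condition on $N$.

\head{Proposition 1.} Let $f$ be any quadratic map with $f(0)=0$. If $c\cdot y>\gamma(c)$ for all $c\in S_{m-1}$, then $y\in\F(f)$.

\medskip
For a normalized map the index can be lowered by one and the inequalities need not be strict. This is our main result.

\head{Proposition 2.} Let $f$ be normalized. The closed convex set
\begin{equation}\label{Omega}
\Omega(f)=\{y\in\R^m:\ c\cdot y\ge\gamma(c)\ \text{ for all } c\in S_{m-2}\}
\end{equation}
is contained in $\F(f)$. At heights $y_m\le\zm$ it coincides with $\F(f)$.

\medskip
The gain over the cap can be measured using only the number $\zm$. With $a_+=\max(a,0)$, put
\begin{equation}\label{Delta}
\Delta_\rho(r,s)=\frac1\rho\Big[(r-\rho)_+^2-(\rho-s)_+^2\Big]_+,\qquad 0\le s\le r,\quad\rho>0 .
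\end{equation}
This function is non-increasing in $\rho$ and vanishes exactly when $r+s\le2\rho$.

\head{Proposition 3.} Let $f$ be normalized, $0<\zm<\infty$ and $r_0=\sqrt{\zm}$. For a convex combination $y=\sum_j\theta_jf(x_j)$ put
\[
s=\Big|\sum_j\theta_jx_j\Big|,\qquad r=\Big(\sum_j\theta_j|x_j|^2\Big)^{1/2}=\sqrt{y_m}\,.
\]
Then
\begin{equation}\label{twice}
r+s\le2r_0\quad\Longrightarrow\quad y\in\Omega(f)\subset\F(f).
\end{equation}
For arbitrary $r$ and $s$ there are $x,\xi\in\V$ with
\begin{equation}\label{defect}
y=f(x)+Df(0)\,\xi,\qquad |\xi|\le\tfrac12\Delta_{r_0}(r,s)\le\frac{(r-r_0)_+^2}{2r_0}.
\end{equation}

The last result says that, typically, nothing can be added to $\Omega(f)$ in a range of heights above $\zm$.

\head{Proposition 4.} The following holds for all normalized maps outside a set of measure zero in the space of coefficients $(A_i,v_i)_{i<m}$. If $\zm<\infty$, there is $\delta>0$ such that for $\zm<t\le\zm+\delta$ the set $\F(f)\cap\{y_m\le t\}$ is not convex, and $\Omega(f)\cap\{y_m\le t\}$ is maximal under inclusion among its convex subsets.

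\comm{Comment 1.} Convexity of the cap is the case of \eqref{twice} in which all $|x_j|\le r_0$. Taking two opposite points of norm $2r_0$ with equal weights shows that $\Omega(f)$ reaches the height $4\zm$. So the cap is never a maximal convex subset of the image when $0<\zm<\infty$. By \eqref{defect}, convexity is lost only to second order in $y_m-\zm$, with a constant independent of $n$ and $m$.

\comm{Comment 2.} For every $n\ge m\ge3$ there is a real map for which the threshold in \eqref{twice} is exact for all $s<r$, and the constant in \eqref{defect} is attained. For this map $\Omega(f)$ is unbounded, is a maximal convex subset of the whole image, and has points outside the caps of all possible $c_+$. See section \ref{sharp}.

\comm{Comment 3.} The condition $N\ge m$ is not written in the statement in \cite{Dym}, but it appears in \cite{DGVP} and is necessary. The map $x\mapsto(x,|x|^2)$ on $\R^{m-1}$ has no flat edges, and its image is a paraboloid.

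\comm{Comment 4.} We do not claim that $\Omega(f)$ is maximal at all heights for every map, or that membership in it can be tested efficiently.

\medskip
Several ingredients are borrowed. Filling in the image by a topological argument is the method of \cite{GJK,Ball,Dym}, where it is applied to the global minima of $c\cdot f$. Brouwer's theorem is also used in \cite{DNT}. For $v=0$, Proposition 1 contains the surjectivity statement in Agrachev's index condition \cite[Chapter 20]{AS}: a homogeneous quadratic map with $\ind(c\cdot A)\ge m$ for all $c\ne0$ is onto. The trapping of gradient descent in an invariant subspace and the function $1/|x(\mu)|$ used in section \ref{est} are familiar from the trust region problem \cite{MS,CD}.

In section \ref{main} we prove Proposition 1 and the inclusion $\Omega(f)\subset\F(f)$. Section \ref{est} proves Proposition 3 and the rest of Proposition 2, and section \ref{max} proves Proposition 4. Section \ref{jnr} treats the joint numerical range, and section \ref{ex} contains the examples.

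\section{A Convex Part of $\F(f)$}\label{main}

A global minimum of $c\cdot f$ need not depend continuously on $c$. The result of running gradient descent for a fixed time always does. For a self-adjoint $M$ and $\alpha\in\V$ put
\[
p(x)=\ip{x}{Mx}-2\ip{\alpha}{x},\qquad X_t(M,\alpha)=\int_0^te^{-\tau M}\alpha\,d\tau .
\]
Since $\alpha-MX_t=e^{-tM}\alpha=\dot X_t$, we have
\[
p(X_t)=-2\int_0^t|e^{-\tau M}\alpha|^2\,d\tau .
\]
As $t\to\infty$ this decreases to
\begin{equation}\label{J}
J(M,\alpha)=\begin{cases}-\ip{\alpha}{M^{-1}\alpha},&\alpha\in E_+(M),\\ -\infty,&\text{otherwise.}\end{cases}
\end{equation}
As a decreasing limit of continuous functions, $J$ is upper semicontinuous in $(M,\alpha)$. Let $J_\nu$ equal $J$ when $\ind M\le\nu$ and $-\infty$ otherwise. The set $\{\ind M\le\nu\}$ is closed, so $J_\nu$ is upper semicontinuous too. For $c\ne0$, the value $J_\nu(c\cdot A,c\cdot v)$ is $\gamma(c)$ if $c\in S_\nu$ and $-\infty$ if not.

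Throughout this section $D\subset\R^m$ is a non-empty compact convex set, and $h_D(c)=\max_{y\in D}c\cdot y$. The exceptional sets below are semialgebraic, so their dimensions can be bounded fibre by fibre.

\head{Lemma 1.} Let $f$ be any quadratic map with $f(0)=0$. If $h_D(c)>\gamma(c)$ for all $c\in S_{m-1}$, then $D$ meets $\F(f)$.

\comm{Proof.} We first choose a starting point $g$ for the descent. The function $x\mapsto c\cdot f(g+x)-c\cdot f(g)$ has the form $p$, with $M=c\cdot A$ and $\alpha=c\cdot(v-Ag)$. Call $g$ bad if there is a unit vector $c$ with
\[
\ind(c\cdot A)\ge m,\qquad c\cdot(v-Ag)\in E_+(c\cdot A).
\]
For a fixed $c$ this determines the component of $g$ in the negative subspace of $c\cdot A$. So the bad points form a set of dimension at most $(m-1)+(N-m)<N$, which is empty if $N<m$.

The function
\[
(c,g)\mapsto c\cdot f(g)+J_{m-1}\big(c\cdot A,\,c\cdot(v-Ag)\big)-h_D(c)
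\]
is upper semicontinuous, and it is negative for $g=0$, $|c|=1$. By compactness it is negative for all $|c|=1$ when $g$ is small. Fix such a $g$ which is not bad. For this $g$ we may replace $J_{m-1}$ by $J$ in the last display.

Put $x_t(c)=g+X_t(c\cdot A,\,c\cdot(v-Ag))$. This is continuous in $c\in\R^m$. By \eqref{J} the open sets $\{c:\ c\cdot f(x_t(c))<h_D(c)\}$ increase with $t$ and cover the unit sphere. Hence for some $t$ the continuous map $Y(c)=f(x_t(c))$ satisfies
\begin{equation}\label{acute}
c\cdot Y(c)<h_D(c)\qquad\text{for all }|c|=1 .
\end{equation}

Suppose that $D$ misses $\F(f)$, and let $\pi$ be the nearest point projection onto $D$. Then
\[
c\mapsto\frac{Y(c)-\pi(Y(c))}{|Y(c)-\pi(Y(c))|}
\]
maps the closed unit ball continuously into itself. By Brouwer's theorem it has a fixed point $c$. This $c$ is a unit outer normal of $D$ at $\pi(Y(c))$, so $h_D(c)=c\cdot\pi(Y(c))<c\cdot Y(c)$. This contradicts \eqref{acute}.\done

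Proposition 1 is the case $D=\{y\}$.

It implies that $\F(f)$ is convex if $c\cdot A\succ0$ for all $c\in S_{m-1}$. Indeed, by \eqref{square} a point of the convex hull then either satisfies all the strict inequalities or equals some $f(x_c)$. This contains Proposition 1 of \cite{Dym}, whose hypothesis is that $c\cdot v$ has a non-zero component in the lowest eigenspace of $c\cdot A$ whenever $c\neq0$ and $c\cdot A\nsucc0$.

\head{Lemma 2.} Let $f$ be normalized. If $h_D(c)\ge\gamma(c)$ for all $c\in S_{m-2}$, then $D$ meets $\F(f)$.

\comm{Proof.} The image is closed because $f_m=|x|^2$. Replacing $D$ by its closed $\varepsilon$-neighbourhoods, we may therefore assume that the inequalities are strict.

For $c'\in\R^{m-1}\setminus\{0\}$ let $U(c')$ be the sum of the eigenspaces of $\sum_{i<m}c'_iA_i$ whose eigenvalues exceed its $(m-1)$-th smallest eigenvalue. This subspace has codimension at least $m-1$, while the unit vectors $c'$ form a set of dimension $m-2$. Hence there are $\tilde v_1,\dots,\tilde v_{m-1}$, arbitrarily close to $v_1,\dots,v_{m-1}$, such that
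\begin{equation}\label{genv}
\sum_{i<m}c'_i\tilde v_i\notin U(c')\qquad\text{for all }c'\neq0 .
\end{equation}
Let $\tilde f$ be the normalized map with the matrices $A_i$ and these vectors.

Take $c=(c',c_m)$ with $\ind(c\cdot A)\ge m-1$. If $c'\ne0$, then $E_+(c\cdot A)\subset U(c')$, so $c\cdot\tilde v\notin E_+(c\cdot A)$ by \eqref{genv}. If $c'=0$, the index is $N\ge m$. Thus $S_{m-1}=S_{m-2}$ for the map $\tilde f$.

By semicontinuity and compactness, $J_{m-2}(c\cdot A,c\cdot\tilde v)<h_D(c)$ for all $|c|=1$ when $\tilde v$ is close to $v$. Lemma 1 now gives $\tilde x$ with $\tilde f(\tilde x)\in D$. We have $|\tilde x|^2\le h_D(e_m)$, so as $\tilde v\to v$ the points $\tilde x$ have a limit point $x$, and $f(x)\in D$.\done

The case $D=\{y\}$ gives $\Omega(f)\subset\F(f)$.

\subsection{Geometrical meaning of $\Omega(f)$}\label{geom}

Let $f$ be normalized and $c\in S_{m-2}$. If $c\cdot A\succeq0$, then $c\cdot y\ge\gamma(c)$ holds on the whole convex hull of $\F(f)$, by \eqref{square}. Otherwise we call $c$ a \emph{saddle direction}. In that case put
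\begin{equation}\label{tilt}
\lambda=-\lambda_{\min}(c\cdot A)>0,\qquad \hat c=c+\lambda e_m .
\end{equation}
The vector $\hat c$ is non-zero, since otherwise $\ind(c\cdot A)=N$. The matrix $\hat c\cdot A$ is positive semi-definite and singular. Its range contains $E_+(c\cdot A)$, and hence contains $\hat c\cdot v=c\cdot v$. Therefore
\begin{equation}\label{hat}
\hat c/|\hat c|\in C_-,\qquad |x_{\hat c}|^2\ge\zm .
\end{equation}
So $\Omega(f)$ is obtained from $\F(f)$, or equally from its convex hull, by cuts along tilted copies of the hyperplanes that support flat edges. If there are no flat edges, there are no cuts.

Note also that $\dim\ker(\hat c\cdot A)\le\ind(c\cdot A)\le m-2$. Flat edges with a larger kernel produce no cuts. Propositions 2 and 3 therefore remain true, with the same proofs, if $\zm$ is replaced by the infimum of $|x_c|^2$ over those $c\in C_-$ with $\dim\ker(c\cdot A)\le m-2$.

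\section{Estimating $\Omega(f)$ Through $\zm$}\label{est}

The depth of a cut is controlled by an inequality for a single quadratic function.

\head{Lemma 3.} Let $\lambda=-\lambda_{\min}(M)>0$ and $0\ne\alpha\in E_+(M)$. Put $b=(M+\lambda)^{-1}\alpha$ and $\rho=|b|$. With $p$ as in section \ref{main} and $\theta_j,x_j,r,s$ as in Proposition 3,
\begin{equation}
\sum_j\theta_j\,p(x_j)\ \ge\ J(M,\alpha)-|\alpha|\,\Delta_\rho(r,s).
\end{equation}

\comm{Proof.} Put $M_0=M+\lambda\succeq0$ and $p_0(x)=p(x)+\lambda|x|^2$. The function $p_0$ is convex, minimal at $b$, and symmetric about $b$. Let $K$ be the real span of the components of $\alpha$ in the eigenspaces of $M$. This subspace is invariant under $M$ and contains $\alpha$ and $b$, and $M$ is positive definite on it. Define
\[
\varphi(t)=\min\{p_0(x):\ x\in K,\ |x|=t\},\qquad \bar x=\sum_j\theta_jx_j .
\]
We have $J(M,\alpha)=\min_Kp\le\varphi(r)-\lambda r^2$. By convexity, $\sum_j\theta_jp(x_j)\ge p_0(\bar x)-\lambda r^2$. So it suffices to prove
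\begin{equation}\label{goal}
\varphi(r)\le p_0(\bar x)+|\alpha|\,\Delta_\rho(r,s).
\end{equation}

Let $x'$ be the orthogonal projection of $\bar x$ onto $K$ if $s\le\rho$, and let $x'=b$ otherwise. In both cases $|x'|\le\min(s,\rho)$ and $p_0(x')\le p_0(\bar x)$. By symmetry and convexity, $p_0\le p_0(\bar x)$ on the segment from $x'$ to $2b-x'$. The second endpoint has norm at least $R:=\rho+(\rho-s)_+$. Hence
\begin{equation}\label{reflect}
\varphi(t)\le p_0(\bar x)\qquad\text{for }\min(s,\rho)\le t\le R .
\end{equation}
Since $r\ge s$, this proves \eqref{goal} when $r\le R$.

Now let $r>R$. Work in $K$, and let $\mu_*$ be the smallest eigenvalue of $M_0$ there. For $0\le\mu<\mu_*$ put $x(\mu)=(M_0-\mu)^{-1}\alpha$. Its norm $t(\mu)$ increases from $\rho$ to $\infty$. The point $x(\mu)$ minimizes $p_0-\mu|x|^2$ on $K$, so $\varphi(t(\mu))=p_0(x(\mu))$ and $d\varphi/dt=2\mu t$. By the Cauchy--Schwarz inequality,
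\[
t^4\le\ip{x}{(M_0-\mu)x}\,\ip{x}{(M_0-\mu)^{-1}x}\le|\alpha|\,t\cdot t\,\frac{dt}{d\mu}.
\]
Thus $d(1/t)/d\mu\le-1/|\alpha|$, which gives $\mu\le|\alpha|(1/\rho-1/t)$. Consequently $d\varphi/dt\le2|\alpha|(t-\rho)/\rho$ for $t\ge\rho$, and
\[
\varphi(r)-\varphi(R)\le\frac{|\alpha|}{\rho}\big[(r-\rho)^2-(R-\rho)^2\big]=|\alpha|\,\Delta_\rho(r,s).
\]
Together with \eqref{reflect} at $t=R$ this proves \eqref{goal}.\done

\comm{Proof of Proposition 3.} Write $\Delta=\Delta_{r_0}(r,s)$. We claim that
\begin{equation}\label{all}
c\cdot y+|c\cdot v|\,\Delta\ge\gamma(c)\qquad\text{for all }c\in S_{m-2}.
\end{equation}
This is clear when $c\cdot A\succeq0$. For a saddle direction apply Lemma 3 with $M=c\cdot A$ and $\alpha=c\cdot v$. Here $b=x_{\hat c}$, so $\rho\ge r_0>0$ by \eqref{hat}. In particular $\alpha\neq0$ and $\Delta_\rho(r,s)\le\Delta$, which proves the claim.

If $r+s\le2r_0$, then $\Delta=0$ and \eqref{all} says that $y\in\Omega(f)$. In general, since $c\cdot Df(0)\xi=-2\ip{c\cdot v}{\xi}$, the left side of \eqref{all} is $h_D(c)$ for
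\[
D=\{y-Df(0)\xi:\ |\xi|\le\Delta/2\}.
\]
By Lemma 2 this set meets $\F(f)$, which is \eqref{defect}.\done

\comm{End of the proof of Proposition 2.} We must show that $f(x)\in\Omega(f)$ when $|x|^2\le\zm$. If $0<\zm<\infty$, this is \eqref{twice} with $r=s=|x|$. If $\zm=\infty$, there are no saddle directions. If $\zm=0$, then $f(x)=0$, which lies in $\Omega(f)$ because $\gamma\le0$ on $S_{m-2}$.\done

\section{Maximality of $\Omega(f)$}\label{max}

In this section $f$ is normalized and $\zm<\infty$. The minimum defining $\zm$ is attained. Indeed, a limit $(c,x)$ of a minimizing sequence of pairs $(c_j,x_{c_j})$ has $c\cdot A$ positive semi-definite and singular and $(c\cdot A)x=c\cdot v$. So $c\in C_-$ and $|x_c|\le|x|$.

Call $c\in C_-$ \emph{lowest} if $|x_c|^2=\zm$. Call $f$ \emph{regular} if $\zm>0$ and every lowest $c$ has the following properties:
\begin{enumerate}
\item[(R1)] $\ker(c\cdot A)$ is a line (a complex line if $\V=\C^n$);
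\item[(R2)] $Df(x_c)$ is injective on $\ker(c\cdot A)$;
\item[(R3)] $Df(x_c)$ has rank $m-1$.
\end{enumerate}
Since $a\cdot Df(x)u=2\ip{a\cdot(Ax-v)}{u}$ for $a\in\R^m$, condition (R3) says that $a\cdot(Ax_c-v)=0$ only when $a$ is a multiple of $c$. We first prove the conclusion of Proposition 4 for regular maps. Then we show that almost all maps with $\zm<\infty$ are regular.

\subsection{Regular maps}

Let $\mathcal N_\delta$ be the set of unit saddle directions with $|x_c|^2\le\zm+\delta$. The next lemma shows that each of the corresponding cuts is tangent to the true boundary of the image, at a point of $\Omega(f)$.

\head{Lemma 4.} If $f$ is regular, there are $\delta,C>0$ such that for all $c\in\mathcal N_\delta$:
\begin{enumerate}
\item[(a)] $c\cdot f(x)-\gamma(c)\ge-C\,|f(x)-f(x_c)|^2$ whenever $|x|^2\le\zm+\delta$;
\item[(b)] $f(x_c)\in\Omega(f)$.
\end{enumerate}

\comm{Proof.} Let $L=\max_{|c|=1}\|c\cdot A\|$. We pass to subsequences without comment. Take $\delta_j\to0$ and $c_j\in\mathcal N_{\delta_j}$, and define $\lambda_j,\hat c_j$ by \eqref{tilt}. Since $x_{c_j}\in E_+(c_j\cdot A)$,
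\[
\sqrt{\zm}\le|x_{\hat c_j}|=\big|(c_j\cdot A+\lambda_j)^{-1}(c_j\cdot A)x_{c_j}\big|\le\frac{L}{L+\lambda_j}\sqrt{\zm+\delta_j}.
\]
Hence $\lambda_j\to0$. A limit $(c,b)$ of $(c_j,x_{c_j})$ therefore has $c\in C_-$, $(c\cdot A)b=c\cdot v$ and $|b|^2\le\zm$. So $c$ is lowest and $b=x_c$.

Suppose in addition that we have points $x_j$ with
\begin{equation}\label{viol}
|x_j|^2\le\zm+\delta_j,\qquad c_j\cdot f(x_j)<\gamma(c_j).
\end{equation}
Put $d_j=x_j-x_{c_j}$. By \eqref{square}, $\ip{d_j}{(c_j\cdot A)d_j}<0$. Since $c\cdot A\succeq0$, every limit of $d_j$ or of $d_j/|d_j|$ lies in $\ker(c\cdot A)$. For a limit $d$ of $d_j$ we get $d\perp b$ and $|b+d|^2\le\zm=|b|^2$, so $d=0$. Thus
\begin{equation}\label{lim}
x_j\to b,\qquad x_{c_j}\to b,\qquad d_j/|d_j|\to u\in\ker(c\cdot A),\quad |u|=1 .
\end{equation}

If (a) fails for all $\delta$ and $C$, we obtain sequences as in \eqref{viol} with $j\,|f(x_j)-f(x_{c_j})|^2\le L|d_j|^2$. But
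\[
f(x_j)-f(x_{c_j})=Df\big(\tfrac12(x_j+x_{c_j})\big)\,d_j .
\]
Dividing by $|d_j|$ gives $Df(b)u=0$ in the limit, contrary to (R2).

If (b) fails for all $\delta$, we obtain $c'_j\in\mathcal N_{\delta_j}$ such that $x_j=x_{c'_j}$ has $f(x_j)\notin\Omega(f)$. We need the following observation.

\smallskip
$(*)$ \emph{If $y\in\F(f)\setminus\Omega(f)$, $t>0$ and $y_m\le t$, then $c\cdot y<\gamma(c)$ for some saddle direction $c$ with $|x_c|^2\le t$.}
\smallskip

To prove it, start from any $c\in S_{m-2}$ with $c\cdot y<\gamma(c)$. For $\mu\ge0$ the vector $c(\mu)=c+\mu e_m$ stays in $S_{m-2}$, and $x_{c(\mu)}\to0$ as $\mu\to\infty$. The derivative of $\gamma(c(\mu))-c(\mu)\cdot y$ is $|x_{c(\mu)}|^2-y_m$. So the inequality is still violated at the first $\mu$ with $|x_{c(\mu)}|^2\le t$. Since $y\in\F(f)$, this $c(\mu)$ is a saddle direction.

By $(*)$ there are $c_j\in\mathcal N_{\delta_j}$ satisfying \eqref{viol}, and so \eqref{lim} holds. The $c'_j$ converge to a lowest $c'$ with $x_{c'}=b$. By (R3), $c'=\pm c$. Both $c\cdot A$ and $c'\cdot A$ are positive semi-definite, and they are non-zero because $b\neq0$. Hence $c'=c$.

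The difference $a_j=c_j-c'_j$ is orthogonal to $c_j+c'_j$, which tends to $2c$. So (R3) gives $|a_j|=O(|a_j\cdot(Ax_j-v)|)$. On the other hand $c'_j\cdot(Ax_j-v)=0$, so by \eqref{lim}
\[
a_j\cdot(Ax_j-v)=c_j\cdot(Ax_j-v)=(c_j\cdot A)d_j=o(|d_j|).
\]
Hence $a_j=o(|d_j|)$.

Let $P_j$ and $P'_j$ be the projections onto the lowest eigenspaces of $c_j\cdot A$ and $c'_j\cdot A$. By (R1) this projection depends smoothly on the direction near $c$, so $P_j-P_j'=O(|a_j|)$. The lowest eigenvalues are negative, so $P_jx_{c_j}=0$ and $P'_jx_j=0$. Therefore
\[
P_jd_j=(P_j-P'_j)x_j=o(|d_j|).
\]
In the limit $u$ is orthogonal to $\ker(c\cdot A)$, which contradicts \eqref{lim}.\done

Now let $f$ be regular and $\zm<t\le\zm+\delta$. Suppose that a convex subset of $\F(f)\cap\{y_m\le t\}$ contains $\Omega(f)\cap\{y_m\le t\}$ and a point $y\notin\Omega(f)$. Choose a unit $c$ by $(*)$ and put $y_c=f(x_c)$. By (b) the subset contains $y_c$, and hence the points $y_c+\tau(y-y_c)$ for $0\le\tau\le1$. Applying (a) to their preimages gives
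\[
\tau\,(c\cdot y-\gamma(c))\ge-C\tau^2|y-y_c|^2 .
\]
This is false for small $\tau>0$, which proves maximality.

To see that $\F(f)\cap\{y_m\le t\}$ is not convex, take a lowest $c$, put $b=x_c$, and take a small $u\ne0$ in $\ker(c\cdot A)$. Write $q_i(u)=\ip{u}{A_iu}$. The midpoint of $f(b+u)$ and $f(b-u)$ is $f(b)+q(u)$. By \eqref{square}, a preimage of it would be $b+u'$ with $u'\in\ker(c\cdot A)$, and comparing heights gives $|u'|=|u|$. By (R1), $q(u')=q(u)$. Hence $Df(b)u'=0$, contrary to (R2). This last argument is the boundary non-convexity test of \cite{DGVP}.

\subsection{Almost all maps are regular}

The following lemma completes the proof of Proposition 4.

\head{Lemma 5.} Outside a set of measure zero, every normalized map with $\zm<\infty$ is regular.

\comm{Proof.} For almost all maps $v_1,\dots,v_{m-1}$ are linearly independent over $\R$. No $c\in C_-$ is a multiple of $e_m$, so then $x_c\neq0$ for all $c\in C_-$, and $\zm>0$.

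\comm{Step 1: condition (R2).} For $c\in\R^m$ and $\sigma\in\R$ put
\[
H(c,\sigma)=\begin{pmatrix}c\cdot A&-c\cdot v\\-(c\cdot v)^*&\sigma\end{pmatrix}.
\]
On the set $c\notin\R e_m$, and as a function of $(c,\sigma)$ and the coefficients together, $H$ is a submersion into the self-adjoint matrices of size $n+1$. The matrices of a given rank form a submanifold. Its tangent space at $H$ consists of the forms whose restriction to $\ker H$ vanishes. By the parametric transversality theorem \cite{GP}, almost every $f$ therefore has the following property: at every $(c,\sigma)$ with $c\notin\R e_m$, the forms $H(a,\sigma')$, $(a,\sigma')\in\R^{m+1}$, restrict to all self-adjoint forms on $\ker H(c,\sigma)$. Fix such an $f$.

Let $c$ be lowest, and write $M=c\cdot A$, $b=x_c$ and $E=\ker M$. Let $P$ be the projection onto $E$. The matrix $H_0=H(c,-\gamma(c))$ is positive semi-definite, and its kernel is spanned by $E\times\{0\}$ and $(b,1)$. Hence the linear map
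\[
T(a)=\Big(P(a\cdot A)|_E,\ \ P\,a\cdot(Ab-v)\Big),\qquad a\in\R^m,
\]
is onto the space of pairs consisting of a self-adjoint operator on $E$ and a vector in $E$. Surjectivity of the second component gives (R2).

\comm{Step 2: condition (R1).} Put $\zeta=M^{-1}b\ne0$ and $\ell(a)=\ip{\zeta}{a\cdot(Ab-v)}$. We claim that
\begin{equation}\label{first}
T(a)=(Q,0)\ \text{ with }Q\succeq0\text{ singular}\quad\Longrightarrow\quad\ell(a)\le0 .
\end{equation}
Split the space as $(E^\perp\times\{0\})\oplus\ker H_0$. Near $H_0$ the block of $H$ on the first summand is positive definite. Its Schur complement is a form on $\ker H_0$ which depends smoothly on $(c,\sigma)$ and vanishes at $H_0$. Its differential there is restriction to $\ker H_0$, so it is a submersion.

The form $H(a,-a\cdot f(b))$ restricts to $Q\oplus0$. Hence there is a smooth curve $(c(t),\sigma(t))$ through $(c,-\gamma(c))$, with $\dot c(0)=a$, along which the Schur complement equals $t(Q\oplus0)$. For small $t\ge0$ the matrix $H(c(t),\sigma(t))$ is positive semi-definite, and its kernel has dimension at least two over the ground field. The kernel contains a smooth vector $(x(t),1)$ with $x(0)=b$. It follows that $c(t)/|c(t)|\in C_-$ and $(c(t)\cdot A)x(t)=c(t)\cdot v$. Thus $|x(t)|^2\ge\zm=|b|^2$. Differentiating the linear equation gives $M\dot x(0)=-a\cdot(Ab-v)$. So $0\le\ip{b}{\dot x(0)}=-\ell(a)$, which proves \eqref{first}.

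Now $T(e_m)=(I,0)$ and $\ell(e_m)=\ip{\zeta}{b}>0$. If $E$ were not a line, we could write $I=Q_1+Q_2$ with both terms positive semi-definite and singular. Choose $a$ with $T(a)=(Q_1,0)$. Applying \eqref{first} to $a$ and $e_m-a$ would give $\ell(e_m)\le0$. This proves (R1).

\comm{Step 3: condition (R3).} Let $u$ be a unit vector of $E$, and let $\beta=\dim_\R E$, which is $1$ in the real case and $2$ in the complex case. By \eqref{first} with $Q=0$, the functional $\ell$ vanishes on $\ker T$, so it factors through $T$. That is, there are $u'\in E$ and $\tau\in\R$ with
\begin{equation}\label{lagr}
\ip{\zeta+u'}{A_ib-v_i}+\tau\ip{u}{A_iu}=0,\qquad i=1,\dots,m .
\end{equation}
The equation with $i=m$ gives $\tau=-\ip{\zeta}{b}$.

Suppose that (R3) fails, so $a\cdot(Ab-v)=0$ for some $a$ independent of $c$. Since $e_m\cdot(Ab-v)=b\ne0$, the projections of $c$ and $a$ to $\R^{m-1}$ are independent. They define a flag, a line inside a plane, and such flags form a manifold of dimension $2m-5$.

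Fix the flag and one of the two orientations of its line. After a linear change of $f_1,\dots,f_{m-1}$ we may take $c$ to be a positive multiple of $e_1-\lambda e_m$, and $a=e_2-\lambda'e_m$. The coefficients are then constrained as follows.
\begin{itemize}
\item The lowest eigenspace $E$ of $A_1$ is a line orthogonal to $v_1$. This is $\beta$ conditions. The pair $(A_1,v_1)$ determines $b$, $\zeta$ and $\tau$.
\item Given $\lambda'\in\R$, we have $v_2=(A_2-\lambda')b$. This is $N$ conditions.
\item Given $u'\in E$, equation \eqref{lagr} imposes one condition on each of $v_3,\dots,v_{m-1}$, because $\zeta+u'\ne0$. This is $m-3$ conditions.
\end{itemize}
Allowing for the $1+\beta$ parameters $\lambda'$ and $u'$, the coefficients lie in a set of codimension at least $N+m-4$. As the flag varies, they lie in a semialgebraic set of codimension at least $(N+m-4)-(2m-5)=N-m+1>0$.\done

Proposition 4 is not vacuous. A flat edge whose kernel is a line and for which $T$ is onto survives small perturbations of $f$, by the implicit function theorem applied to the Schur complement. One such edge is $c=e_1$ for $f_1=|x|^2-|x_1|^2$, $f_2={\rm Re}\,x_1$ and, in the complex case, $f_3={\rm Im}\,x_1$. So the maps with $\zm<\infty$ have positive measure for $m\ge3$ in the real case and $m\ge4$ in the complex case.

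\section{Consequences for the Joint Numerical Range}\label{jnr}

Let $\mathcal A_1,\dots,\mathcal A_k$ be symmetric (hermitian) matrices with $N>k$, and let
\[
\mathcal F(\mathcal A)=\big\{(\ip{x}{\mathcal A_ix})_{i\le k}:\ |x|=1\big\}
\]
be their joint numerical range. Following \cite[section 3.1]{Dym}, choose auxiliary vectors $v_1,\dots,v_k$. For $c\in\R^k\setminus\{0\}$ let $\Lambda(c)$ be the smaller of two numbers: the $k$-th smallest eigenvalue of $c\cdot\mathcal A$, and the smallest eigenvalue whose eigenspace is not orthogonal to $c\cdot v$. The second number is $+\infty$ if $c\cdot v=0$.

\head{Proposition 5.} For every choice of the $v_i$,
\[
\{y\in\R^k:\ c\cdot y\ge\Lambda(c)\ \text{ for all }c\ne0\}\subset\mathcal F(\mathcal A).
\]

\comm{Proof.} Let $f$ be the normalized map with $m=k+1$ and coefficients $\mathcal A_i,v_i$. Let $y$ belong to the left side, and let $(c,c_m)\in S_{k-1}$. If $c=0$, then $c_m>0$. If $c\neq0$, the definition of $S_{k-1}$ gives $\Lambda(c)+c_m\ge0$. In both cases $c\cdot y+c_m\ge0$. Since $\gamma\le0$, we get $t(y,1)\in\Omega(f)$ for all $t>0$. By Proposition 2 there are $x_t$ with $f(x_t)=t(y,1)$. Any limit point of the unit vectors $x_t/\sqrt t$ as $t\to\infty$ is a preimage of $y$.\done

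In particular, $\mathcal F(\mathcal A)$ is convex if for every $c\neq0$ the lowest eigenspace of $c\cdot\mathcal A$ either is not orthogonal to $c\cdot v$ or has real dimension at least $k$. The first alternative alone is the second criterion of \cite[section 3.1]{Dym}. The second alternative alone includes the Toeplitz--Hausdorff theorem.

\section{Examples}\label{ex}

\subsection{An extremal $\R^n\to\R^m$ example}\label{sharp}

Let $n\ge m\ge3$. Write $x=(x',x'')\in\R^{m-2}\times\R^{n-m+2}$, fix a unit vector $e$ in the second factor, and put
\begin{equation}
f(x)=\big(-2x',\ \ |x''|^2-2\ip{e}{x''},\ \ |x|^2\big).
\end{equation}
Write $y=(y',w,z)$ and $\varrho=(z-|y'|^2/4)^{1/2}$. Since $x''$ has at least two components,
\begin{equation}\label{image}
\F(f)=\{y:\ z\ge|y'|^2/4,\ \ |w-\varrho^2|\le2\varrho\}.
\end{equation}

For $c=(c',a,c_m)$ the matrix $c\cdot A$ equals $c_m$ on the first factor and $a+c_m$ on the second, and $c\cdot v=(c',ae)$. Hence $C_-=\{(0,1,0)\}$, with $x_c=(0,e)$, and $\zm=1$. The saddle directions are the positive multiples of $c=(0,1,-\lambda)$ with $0<\lambda<1$. For these, $x_c=(0,e/(1-\lambda))$ and $\gamma(c)=-1/(1-\lambda)$. Optimizing over $\lambda$ we find
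\begin{equation}
\Omega(f)=\{y\in\F(f):\ w\ge z-2\sqrt z\ \text{ if }z\ge1\}.
\end{equation}
All saddle directions here have index exactly $m-2$, and $\F(f)$ is not convex. So the index in \eqref{Omega} cannot be lowered.

\comm{The set $\Omega(f)$ is maximal in the whole image.} Let $y\in\F(f)$ violate the inequality of $c=(0,1,-\lambda)$. The point $y_c=f(x_c)$ lies in $\Omega(f)$. The function $w-\varrho^2+2\varrho$ is non-negative on $\F(f)$, vanishes at $y_c$, and has gradient $c$ there. So the segment from $y_c$ to $y$ leaves $\F(f)$. As $\lambda\to1$ the points $y_c$ go to infinity, so $\Omega(f)$ is unbounded.

\comm{The caps do not cover $\Omega(f)$.} The point $(0,0,4)\in\Omega(f)$ differs from the point $(0,-1,1)$ of the flat edge by $(0,1,3)$. Any admissible choice $c_+=(c',a,c_m)$ has $c_m>0$ and $a+c_m>0$, so $a+3c_m>0$. Thus $(0,0,4)$ lies above the cap for every $c_+$.

\comm{Proposition 3 is sharp.} Let $s<r$ and $r+s>2$, and let $u\in\R^{m-2}$ be a unit vector. We give two points with equal weights which realize $r$ and $s$, and whose images have a midpoint outside $\F(f)$.

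If $s>1$, take $x_\pm=\big((\sqrt{s^2-1}\pm\sqrt{r^2-s^2})\,u,\ e\big)$. The midpoint has $w=-1$ and $\varrho>1$, so it violates \eqref{image}.

If $s\le1$, take $x_\pm=(\pm\sqrt{r^2-s^2}\,u,\ se)$. The midpoint is $y=(0,\,s^2-2s,\,r^2)$, and
\[
\Delta:=\Delta_1(r,s)=(r^2-2r)-(s^2-2s)>0 .
\]
Suppose that $y=f(x)+Df(0)\xi$, and put $\eta=|x'|^2$. Then $|x|=r$ and $f_{m-1}(x)\ge r^2-\eta-2r$. Since $\|Df(0)\|=2$,
\[
4|\xi|^2\ge|y-f(x)|^2\ge4\eta+(\Delta-\eta)_+^2>0 .
\]
Hence $y\notin\F(f)$. Moreover $4\eta+(\Delta-\eta)_+^2\ge\Delta^2+(4-2\Delta)\eta$. So $|\xi|\ge\Delta/2$ whenever $\Delta\le2$, and in this range the first bound in \eqref{defect} is attained. For $s=1$ the second bound is attained as well.

\subsection{A $\C^2\to\R^4$ example}

Section 5.4 of \cite{Dym} studies the map
\[
y_1+iy_2=2\bar X_1(X_2-1),\qquad y_3=|X_1|^2-|X_2|^2,\qquad y_4=|X|^2-4\,{\rm Re}\,X_1 .
\]
It is shown there that the only flat edge has normal $(0,0,1,1)$, that the image is not convex, and that the part $-4\le y_4\le-3$ is convex.

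To normalize the map put $x=X-(2,0)$ and use the coordinates $y_1$, $y_2$, $y_3-4$ and $z=y_4+4$, with $y_1$ shifted so that $f(0)=0$. By section \ref{geom}, every saddle direction is a positive multiple of some $c=(0,0,1,1-\lambda)$ with $\lambda>0$. For this $c$,
\[
c\cdot f(x)=(2-\lambda)|x_1|^2+4\,{\rm Re}\,x_1-\lambda|x_2|^2 .
\]
So $c$ is a saddle direction exactly when $0<\lambda<2$, and then $\gamma(c)=-4/(2-\lambda)$. Optimizing over $\lambda$ and returning to the original coordinates, Proposition 2 shows that
\begin{equation}
\Big\{y\in\F(f):\ \ y_4\le-3\quad\text{or}\quad y_3\ge\big(\sqrt{y_4+4}-2\big)^2\Big\}
\end{equation}
is convex. It contains the images of the points $X=(2+t,0)$ for all $t\ge0$. Thus the compact convex part found in \cite{Dym} extends to a convex part which reaches every height.

\begin{thebibliography}{99}

\bibitem{Dym} A.~Dymarsky, \emph{On the convexity of image of a multidimensional quadratic map}, arXiv:1410.2254.

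\bibitem{Ball} A.~Dymarsky, \emph{Convexity of a small ball under quadratic map}, arXiv:1410.1553.

\bibitem{DGVP} A.~Dymarsky, E.~Gryazina, S.~Volodin and B.~Polyak, \emph{Geometry of quadratic maps via convex relaxation}, arXiv:1810.00896.

\bibitem{DT} A.~Dymarsky and K.~Turitsyn, \emph{Convexity of solvability set of power distribution networks}, arXiv:1803.11197.

\bibitem{Polyak98} B.~T.~Polyak, \emph{Convexity of quadratic transformations and its use in control and optimization}, J. Optim. Theory Appl. 99 (1998), 553--583.

\bibitem{Polyak01} B.~T.~Polyak, \emph{Convexity of nonlinear image of a small ball with applications to optimization}, Set-Valued Analysis 9 (2001), 159--168.

\bibitem{GJK} E.~Gutkin, E.~A.~Jonckheere and M.~Karow, \emph{Convexity of the joint numerical range: topological and differential geometric viewpoints}, Linear Algebra Appl. 376 (2004), 143--171.

\bibitem{Sheriff} J.~Sheriff, \emph{The convexity of quadratic maps and the controllability of coupled systems}, Ph.D. thesis, Harvard University, 2013.

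\bibitem{DNT} K.~Dvijotham, H.~Nguyen and K.~Turitsyn, \emph{Solvability regions of affinely parameterized quadratic equations}, arXiv:1703.08881.

\bibitem{BR} A.~Barvinok and M.~Rudelson, \emph{When a system of real quadratic equations has a solution}, arXiv:2106.08119.

\bibitem{AS} A.~A.~Agrachev and Yu.~L.~Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{MS} J.~J.~Mor\'e and D.~C.~Sorensen, \emph{Computing a trust region step}, SIAM J. Sci. Stat. Comput. 4 (1983), 553--572.

\bibitem{CD} Y.~Carmon and J.~C.~Duchi, \emph{First-order methods for nonconvex quadratic minimization}, SIAM Review 62 (2020), 395--436.

\bibitem{GP} V.~Guillemin and A.~Pollack, \emph{Differential Topology}, Prentice-Hall, 1974.

\end{thebibliography}

\end{document}
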